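\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\II}{\mathbb I}
\newcommand{\MM}{\mathcal M}
\newcommand{\CC}{\mathcal C}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ext}{\operatorname{Ext}}

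\begin{document}

\title{Finite data whose monotone nonexpansive extensions\\
are all noncomputable:\\
a limit to the constructive Kirszbraun-Valentine approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke and Wang gave explicit nonexpansive and firmly nonexpansive extensions of given data. We prove that there is no counterpart for mappings that are to be both monotone and nonexpansive: for every $n\geq 13$, some finite set of rational data has such extensions to $\RR^n$, but no computable one. In these dimensions, the nonempty sets of extensions of finite rational data realize exactly the Medvedev degrees of the nonempty effectively closed subsets of Cantor space. Noncomputability also occurs there for bi-Lipschitz and for strongly monotone Lipschitz extensions with prescribed rational constants $0<a<b$. Within a two-parameter scale of classes, the firmly nonexpansive mappings are the only exception.
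\end{abstract}

\section{Introduction}

We work in $X=\RR^n$, equipped with the standard inner product $\scal{\cdot}{\cdot}$ and the Euclidean norm $\|\cdot\|$, and we put $\NN:=\{0,1,\ldots\}$.

\begin{definition}
Let $\alpha\in\RR$. A mapping $T\colon X\to X$ is \emph{$\alpha$-cocoercive} if
\begin{equation}
(\forall x\in X)(\forall x'\in X)\quad
\scal{Tx-Tx'}{x-x'}\geq\alpha\|Tx-Tx'\|^2.
\end{equation}
For $\alpha\leq1$ and $\beta\leq1$, let $\MM(\alpha,\beta)$ be the class of continuous $T\colon X\to X$ such that $T$ is $\alpha$-cocoercive and $\Id-T$ is $\beta$-cocoercive. A \emph{data set} is a nonempty finite set $D\subseteq\QQ^n\times\QQ^n$, and
\begin{equation}
\Ext_{\alpha,\beta}(D):=\{T\in\MM(\alpha,\beta)\mid D\subseteq\gra T\}.
\end{equation}
\end{definition}

The cases $\alpha=0$ and $\alpha=1$ are monotonicity and firm nonexpansiveness. Moreover, $\Id-T$ is $\tfrac12$-cocoercive exactly when $T$ is nonexpansive. Thus $\MM(0,\tfrac12)$ consists of the \emph{monotone nonexpansive} mappings. Since $T$ is firmly nonexpansive if and only if $\Id-T$ is, $\MM(\alpha,\beta)$ is the class of firmly nonexpansive mappings whenever $\max\{\alpha,\beta\}=1$. For that class, the constructive Kirszbraun-Valentine theorem of Bauschke and Wang gives the following.

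\begin{fact}[Bauschke-Wang]\label{f:BW}
(See \cite[Theorems~2.10 and~3.1]{BW10}.) If a data set is the graph of a firmly nonexpansive mapping, then it has a firmly nonexpansive extension to $X$ whose graph is a finite union of rational polyhedra.
\end{fact}

Indeed, the Fitzpatrick function of the associated monotone operator is a maximum of finitely many rational affine functions. The formula in \cite[Theorem~2.10]{BW10} builds the extension from the graph of its subdifferential by rational linear operations.

The construction in \cite{BW10} replaced the use of Zorn's Lemma in \cite{RS05,B07}. It has since led to definable extensions \cite{AF11}, and to invariant maximal monotone extensions with minimal domain \cite{CSS23}; another explicit formula appears in \cite{ALM21}. Each of these results preserves one quadratic inequality between pairs of points. Many problems in optimization involve two, most often monotonicity together with a Lipschitz bound. Ryu, Taylor, Bergeling and Giselsson \cite[Proposition~3]{RTBG20} observed that data satisfying both inequalities need not have an extension; stronger necessary conditions are derived in \cite{RHT25}. This leaves the question corresponding to \cite{BW10}: \emph{when an extension does exist, can one be constructed?}

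We show that for $n\geq13$ the answer is no, even for a single finite set of rational data and an algorithm designed for that set. In fact, we determine exactly how hard the task can be. Let $n\geq13$, $\alpha<1$ and $\beta<1$. There are a finite set $S\subseteq\QQ^n$ and an orthogonal projector $P$ with the following property (Theorem~\ref{t:main}). For every decidable binary tree with an infinite path, one can add a single rational pair to $\gra(P|_S)$ so that computing an extension in $\MM(\alpha,\beta)$ is equivalent to computing an infinite path through the tree. For monotone nonexpansive extensions, no other degrees of difficulty occur (Theorem~\ref{t:class}). In these dimensions, Fact~\ref{f:BW} therefore marks the boundary of the constructive theory within the scale $\MM(\alpha,\beta)$ (Corollary~\ref{c:dich}).

The closest results known to us concern other objects. Hanf and Myers \cite{HM74} found finite sets of tiles that tile the plane, but not computably, and Simpson \cite{S14} classified the degrees of such tiling problems. His theorem is the model for ours. Neumann \cite{N15} obtained computable nonexpansive mappings without computable fixed points in infinite dimension. In contrast, our input is a finite list of rational vectors, and the monotone nonexpansive extensions form a convex set.

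Section~\ref{s:biconvex} shows that the set on which a member of $\MM(\alpha,\beta)$ agrees with a projector is biconvex, and proves a quantitative converse. Section~\ref{s:programs} encodes computations in biconvex sets. The two are combined in Section~\ref{s:main}.

\section{Cocoercive Mappings and Biconvex Sets}\label{s:biconvex}

Several familiar classes differ from some $\MM(\alpha,\beta)$ only by a linear change of the graph.

\begin{example}\label{ex:classes}
Let $0<a<b$, let $T\colon X\to X$, and set $G:=a\Id+(b-a)T$. Expanding the squares gives the following.
\begin{enumerate}
\item $G$ is $a$-strongly monotone and $b$-Lipschitz $\Leftrightarrow$ $T\in\MM\big(0,\tfrac{b-a}{2b}\big)$.
\item $G$ is $a$-strongly monotone and $\tfrac1b$-cocoercive $\Leftrightarrow$ $T\in\MM\big(0,\tfrac{b-a}{b}\big)$.
\item $a\|x-x'\|\leq\|Gx-Gx'\|\leq b\|x-x'\|$ for all $x,x'$ $\Leftrightarrow$ $T\in\MM\big(-\tfrac{b-a}{2a},\tfrac{b-a}{2b}\big)$.
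\end{enumerate}
In each case, both parameters are less than $1$.
\end{example}

We need a few notions from computability theory; see \cite{S05} for background.

\begin{definition}
A \emph{name} of a continuous mapping $T\colon X\to\RR^m$ is a function that assigns to each $(x,k)\in\QQ^n\times\NN$ a rational vector within $2^{-k}$ of $Tx$ in the maximum norm. The mapping is \emph{computable} if it has a computable name. An element of $2^\NN$ is its own name. A name of a nonempty set of integer tuples is any enumeration of it.

Let $\mathcal A$ and $\mathcal B$ be sets of such objects. Then $\mathcal A$ is \emph{Medvedev reducible} to $\mathcal B$ if one oracle Turing machine turns every name of a member of $\mathcal B$ into a name of a member of $\mathcal A$. If each is reducible to the other, they are \emph{Medvedev equivalent}, or of the same \emph{degree}. A subset of $2^\NN$ is \emph{effectively closed} if it is the set of infinite paths through a decidable binary tree.
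\end{definition}

\begin{fact}\label{f:PA}
(See \cite{JS72,S05}.) The complete consistent extensions of Peano arithmetic form a nonempty effectively closed set. It has no computable member, and every nonempty effectively closed set is Medvedev reducible to it.
\end{fact}

From now on, $X=Y\times Z$ is a splitting of the coordinates. We regard $Y$ and $Z$ as subspaces of $X$, and $P\colon(y,z)\mapsto(0,z)$ is the projector onto $Z$. Following Aumann and Hart \cite{AH86}, we call $B\subseteq X$ \emph{biconvex} if it contains the segment between any two of its points that share their $Y$-component or their $Z$-component. The next lemma rests on the convexity of level sets, which is also behind the example in \cite{RTBG20}.

\begin{lemma}\label{l:force}
If $T\in\MM(\alpha,\beta)$, then $B_T:=\{x\in X\mid Tx=Px\}$ is biconvex.
\end{lemma}

\begin{proof}
The mapping $P$ is constant on each $Y\times\{z\}$, and $\Id-P$ is constant on each $\{y\}\times Z$. So it suffices to show that a continuous $\alpha$-cocoercive mapping $T$ has convex level sets. After subtracting a constant, suppose that $Tx_0=Tx_1=0$, and let $m\in[x_0,x_1]$. A convex combination of two inequalities gives
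\begin{equation}\label{e:level}
(\forall x\in X)\quad\scal{Tx}{x-m}\geq\alpha\|Tx\|^2.
\end{equation}
Set $\lambda:=|\alpha|+1$ and $G:=\Id+\lambda T$. Then $\scal{Gx-Gx'}{Tx-Tx'}\geq\|Tx-Tx'\|^2$, whence $\|x-x'\|\leq(1+\lambda)\|Gx-Gx'\|$. Thus $G$ is injective with closed range. By invariance of domain, it is onto. Choose $x$ with $x+\lambda Tx=m$. Then \eqref{e:level} yields $Tx=0$, and hence $x=m$.
\end{proof}

If $T$ is firmly nonexpansive, then $B_T$ is even convex, because it is the fixed point set of the nonexpansive mapping $(2P-\Id)(2T-\Id)$. We now show that this additional rigidity disappears as soon as $\alpha<1$ and $\beta<1$.

\begin{definition}\label{d:adm}
Let $\kappa\geq1$, $x_*=(y_*,z_*)\in X$ and $d\in Y$. A function $\rho\colon X\to[0,1]$ is \emph{$(\kappa,x_*,d)$-admissible} if the following hold.
\begin{enumerate}
\item $\rho$ is $\kappa$-Lipschitz.
\item If $x_1,\ldots,x_m$ all have the same $Y$-component, or all have the same $Z$-component, then $\rho\leq\kappa\max_l\rho(x_l)$ on $\conv\{x_1,\ldots,x_m\}$.
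\item $\rho\geq1/\kappa$ on $\{y_*\}\times Z$ and on $\{y\mid\scal{y-y_*}{d}\geq-1/\kappa\}\times\{z_*\}$.
\end{enumerate}
\end{definition}

Let $\BB_R$ denote the closed ball of radius $R$ about the origin of $X$.

\begin{theorem}\label{t:flex}
Let $\kappa\geq1$, $R\geq1$, $\eta\in\left]0,1\right]$, $x_*\in\BB_R$ and $d\in Y$ be rational. Then there is a rational $\delta>0$ such that every $(\kappa,x_*,d)$-admissible $\rho$ admits $T\in\MM(1-\eta,1-\eta)$ with
\begin{equation}
T=P\ \text{ on }\ \{x\in\BB_R\mid\rho(x)=0\},\qquad Tx_*=Px_*+\delta d.
\end{equation}
A single algorithm turns each name of such a $\rho$ into a name of such a $T$.
\end{theorem}

\begin{proof}
Positive constants $c$ and $C$ may change from line to line, but they never depend on $\rho$. Set $\Omega:=\BB_{3R}$, $t_+:=\max\{t,0\}$ and $\chi(x):=(1-\|x\|^2)_+^2$. For a $C^1$ mapping $u\colon\Omega\to X$, $h\in Y$ and $k\in Z$, write
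\begin{equation}
\mathcal Q_u(x;h,k):=\scal{u'(x)h}{h}-\scal{u'(x)k}{k}.
\end{equation}
Our first goal is a mapping $u$ such that $u(x_*)=\Lambda d$, with $\Lambda>0$ rational and independent of $\rho$, and such that on $\Omega$
\begin{equation}\label{e:goal}
\|u\|+\|u'\|\leq C\rho^{\,n+4},\qquad
\mathcal Q_u(\cdot\,;h,k)\geq c\rho^{\,2n+8}\big(\|h\|^2+\|k\|^2\big).
\end{equation}

\emph{Step 1: a building block.}
Let $t\in\left]0,1\right]$ and $p=(a,b)\in\Omega$ be rational with $\rho(p)\geq t$, and set $s:=t/(8\kappa)$. Let $H$ be the closed convex hull of $\{y\mid\rho(y,b)\leq4s\}$. By Definition~\ref{d:adm}(ii), $\rho(\cdot,b)\leq t/2$ on $H$. So $\dist(a,H)\geq4s$ by Definition~\ref{d:adm}(i). Hence some $w\in Y$ with $\|w\|\leq1$ satisfies $\scal{y-a}{w}\leq-4s$ for all $y\in H$. By approximation, there is a rational $w$ with $\|w\|\leq1$ and
\begin{equation}\label{e:search}
\min_{\|y\|\leq3R}\ \max\big\{\rho(y,b),\,-\scal{y-a}{w}\big\}>3s.
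\end{equation}
The left side can be computed from a name of $\rho$, so such a $w$ can be found by search. Define
\begin{equation}
\gamma(y):=\scal{y-a}{w}+2s+\frac{s\|y-a\|^2}{36R^2},\qquad\varphi:=\gamma_+^3.
\end{equation}
Then $\varphi$ is convex and $C^2$. If $\|y-a\|\leq s$, then $\gamma(y)\geq s$ and so $\nabla^2\varphi(y)\succeq ct^3\Id$. If $\|y\|\leq3R$ and $\gamma(y)\geq0$, then $\scal{y-a}{w}\geq-3s$, and \eqref{e:search} gives $\rho(y,b)>3s$.

Exchanging the roles of $Y$ and $Z$ yields a function $\widetilde\varphi$ on $Z$ with the corresponding properties. Set
\begin{equation}
u_{t,p}(y,z):=\Big(\chi\big(\tfrac{\kappa}{s}(z-b)\big)\nabla\varphi(y),\;
-\chi\big(\tfrac{\kappa}{s}(y-a)\big)\nabla\widetilde\varphi(z)\Big).
\end{equation}
On $\Omega$, this $C^1$ mapping has three properties.
\begin{enumerate}
\item[(a)] $\|u_{t,p}\|+\|u_{t,p}'\|\leq C/t$.
\item[(b)] $u_{t,p}$ and $u_{t,p}'$ vanish wherever $\rho<2s$.
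\item[(c)] $\mathcal Q_{u_{t,p}}\geq0$, and $\mathcal Q_{u_{t,p}}(x;h,k)\geq ct^3(\|h\|^2+\|k\|^2)$ if $\|x-p\|\leq s/(2\kappa)$.
\end{enumerate}
For (b), note that the first component and its derivative vanish unless $\gamma(y)>0$ and $\|z-b\|<s/\kappa$, in which case $\rho(y,z)>3s-s$. The second component is treated in the same way. For (c), note that $\mathcal Q_{u_{t,p}}$ is the sum of $\scal{\nabla^2\varphi(y)h}{h}$ and $\scal{\nabla^2\widetilde\varphi(z)k}{k}$, weighted by the two cutoff factors. These factors are at least $\tfrac12$ when $\|x-p\|\leq s/(2\kappa)$.

\emph{Step 2: summation over all scales.}
For $t_j:=2^{-j}$, $j\in\NN$, compute a set of at most $Ct_j^{-n}$ rational points of $\Omega$ that comes within $t_j/(16\kappa^2)$ of every point of $\Omega$. By approximating $\rho$, select a subset $G_j$ that contains each of these points with $\rho\geq\tfrac32t_j$, and none with $\rho<t_j$. Set
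\begin{equation}\label{e:series}
u_0:=\sum_{j\in\NN}t_j^{\,2n+5}\sum_{p\in G_j}u_{t_j,p}.
\end{equation}
By (a), the $j$th term has $C^1$ norm at most $Ct_j^{\,n+4}$ on $\Omega$. By (b), it contributes at $x$ only if $t_j\leq4\kappa\rho(x)$. This proves the first estimate in \eqref{e:goal} for $u_0$. If $\rho(x)>0$, choose $j$ with $2t_j\leq\rho(x)<4t_j$. A point $p$ of the $j$th net that is nearest to $x$ has $\rho(p)\geq\tfrac32t_j$, so it belongs to $G_j$. Now (c) proves the second estimate.

\emph{Step 3: the value at $x_*$.}
Since $\|u_0(x_*)\|\leq C$, we can fix a rational $\Lambda>0$, independent of $\rho$, with $6R\|u_0(x_*)\|\leq\Lambda/(2\kappa)$. Write $\Lambda d-u_0(x_*)=(v_1,v_2)\in Y\times Z$, and set
\begin{equation}
u_*(y,z):=\Big(\big(1+\tfrac{2\kappa}{\Lambda}\scal{y-y_*}{v_1}\big)_+^2\,
\chi\big(2\kappa^2(z-z_*)\big)\,v_1,\;\;
\chi\big(2\kappa^2(y-y_*)\big)\,v_2\Big).
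\end{equation}
Then $u_*(x_*)=(v_1,v_2)$, $\mathcal Q_{u_*}\geq0$, and $\|u_*\|+\|u_*'\|\leq C$ on $\Omega$. At a point of $\Omega$ where the first component or its derivative is nonzero, we have $\scal{y-y_*}{d}\geq-1/\kappa$ and $\|z-z_*\|\leq1/(2\kappa^2)$. For the second component, we have $\|y-y_*\|\leq1/(2\kappa^2)$. In both cases, Definition~\ref{d:adm}(i) and (iii) give $\rho\geq1/(2\kappa)$. Therefore $u:=u_0+u_*$ satisfies \eqref{e:goal} and $u(x_*)=\Lambda d$.

\emph{Step 4: the two inequalities.}
Let $\mathcal K$ be the set of matrices $J$ such that $J$ and $\Id-J$ are $(1-\eta)$-cocoercive. It is closed and convex, and it contains all firmly nonexpansive matrices. Moreover, $J\in\mathcal K$ if and only if, for all $\xi\in X$,
\begin{equation}\label{e:K}
\scal{J\xi}{\xi-J\xi}+\eta\min\big\{\|J\xi\|^2,\|\xi-J\xi\|^2\big\}\geq0.
\end{equation}
Take $x\in\Omega$, $\varepsilon>0$, $E:=\varepsilon u'(x)$, $J:=P+E$, and $\xi=h+k$ with $h\in Y$, $k\in Z$. Then $J\xi=k+E\xi$ and $\xi-J\xi=h-E\xi$, so
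\begin{equation}
\scal{J\xi}{\xi-J\xi}\geq\varepsilon\mathcal Q_u(x;h,k)-2\|E\|\|h\|\|k\|-\|E\|^2\|\xi\|^2.
\end{equation}
We have $\|J\xi\|^2\geq\tfrac12\|k\|^2-\|E\|^2\|\xi\|^2$ and $2\|E\|\|h\|\|k\|\leq\tfrac\eta2\|k\|^2+\tfrac2\eta\|E\|^2\|\xi\|^2$. The same bounds hold with $\xi-J\xi$ and $h$ in place of $J\xi$ and $k$. By \eqref{e:goal}, the left side of \eqref{e:K} is thus at least
\begin{equation}\label{e:key}
\varepsilon\mathcal Q_u(x;h,k)-\tfrac4\eta\|E\|^2\|\xi\|^2
\geq\big(c\varepsilon-C\varepsilon^2/\eta\big)\rho(x)^{2n+8}\|\xi\|^2.
\end{equation}
Hence $P+\varepsilon u'(x)\in\mathcal K$ on $\Omega$ for all $\varepsilon$ below a threshold that is independent of $\rho$.

\emph{Step 5: the whole space.}
Let $\Pi$ be the projector onto $\BB_R$. Set $N_0:=2P-\Id$ and $F:=\tfrac12(\Id+N_0\Pi)$. Then $F$ is firmly nonexpansive and agrees with $P$ on $\BB_R$. Fix a computable $C^1$ function $\psi$ that equals $1$ on $\BB_{2R}$ and $0$ outside $\Omega$, and define
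\begin{equation}
T:=\tfrac12F+\tfrac12(P+\varepsilon\psi u).
\end{equation}
This mapping is Lipschitz, and it is $C^1$ off the sphere $\|x\|=R$. Off that sphere and within $\BB_{2R}$, $T'$ is the average of two members of $\mathcal K$. Outside $\BB_{2R}$, we have $\|\Pi'\|\leq\tfrac12$ and hence
\begin{equation}
\|T'-\tfrac12\Id\|\leq\tfrac18+\tfrac14+C\varepsilon.
\end{equation}
Fix a rational $\varepsilon>0$, independent of $\rho$, for which Step~4 applies and this bound is at most $\tfrac12$. Then $T'\in\mathcal K$ everywhere off the sphere. Integration along segments shows that $Tx-Tx'=J(x-x')$ for some $J\in\mathcal K$ depending on $x$ and $x'$. Thus $T\in\MM(1-\eta,1-\eta)$. On $\BB_R$ we have $T=P+\tfrac12\varepsilon u$, so the assertions hold with $\delta:=\tfrac12\varepsilon\Lambda$.

Finally, all choices in Steps~1 and~2 were made by terminating searches, and \eqref{e:series} converges at a fixed geometric rate. The remaining formulas are explicit. Hence a name of $T$ is computable from a name of $\rho$.
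\end{proof}

\section{Programs and Biconvex Sets}\label{s:programs}

Let $e_1,e_2$ be the standard basis of $\ZZ^2$.

\begin{definition}
A \emph{program} consists of a finite set $Q$ of \emph{states}, a finite set of \emph{seeds} in $Q\times\ZZ^2$, and a finite set of \emph{rules} $(q;q',q'';a)$, where $q,q',q''\in Q$ and $a\in\{0,\pm e_1,\pm e_2\}$. Elements of $Q\times\ZZ^2$ are \emph{configurations}. Given a configuration called the \emph{root}, a set $U$ of configurations is \emph{live} if it contains the root, contains no seed, and satisfies
\begin{equation}
(q,v)\in U\quad\Rightarrow\quad(q',v+a)\in U\ \text{ or }\ (q'',v+a)\in U
\end{equation}
for every rule $(q;q',q'';a)$ and every $v\in\ZZ^2$.
\end{definition}

\begin{fact}[Minsky]\label{f:Minsky}
(See \cite[Chapter~14]{M67}.) Consider machines with finitely many counters in $\NN$, whose instructions increment a counter, decrement a nonzero counter, test a counter for zero, or halt. Such machines compute every partial recursive function. Each can be simulated, instruction by instruction, by one with two counters, where the contents $(m_1,m_2,m_3,\ldots)$ are represented by $(2^{m_1}3^{m_2}5^{m_3}\cdots,0)$.
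\end{fact}

The simulation is unaffected if we also allow instructions that jump to either of two states. In the next proof, zero tests are replaced by side branches, as in \cite{LMSS92}.

\begin{lemma}\label{l:program}
There is a program with the following property. For every nonempty effectively closed set $\CC$, there is a root whose family of live sets is Medvedev equivalent to $\CC$.
\end{lemma}

\begin{proof}
There is a uniformly decidable sequence of trees $(\mathcal T_m)_{m\in\NN}$ whose sets of paths are all the effectively closed sets. Consider a machine that, on input $m$, repeatedly chooses a bit, appends it to a stored word, and halts if that word is not in $\mathcal T_m$. By Fact~\ref{f:Minsky}, we may take it to have two counters, a halting state $h$, and initial configuration $(q_0,2^me_1)$. This configuration is our root. An infinite run and the path that it chooses can be computed from each other. It remains to relate infinite runs to live sets.

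Add states $h_1,h_2$, the seeds $(h,0),(h_1,0),(h_2,0)$, and the rules
\begin{equation}
(h;h,h;-e_i),\qquad(h_i;h_i,h_i;-e_{3-i})\qquad(i=1,2).
\end{equation}
A live set then contains no $(h,v)$ with $v\in\NN^2$, and no $(h_i,v)$ with $v\in\NN e_{3-i}$. Translate the instruction at a state $q$ as follows.
\begin{itemize}
\item ``Add $a$ and go to $q'$'' becomes $(q;q',q';a)$.
\item ``Go to $q'$ or $q''$'' becomes $(q;q',q'';0)$.
\item ``If $v_i=0$ go to $q'$, otherwise to $q''$'' becomes, with two new states $q^0$ and $q^+$, the five rules
\begin{gather*}
(q;q^0,q^+;0),\qquad(q^0;q',q';0),\qquad(q^0;h,h;-e_i),\\
(q^+;q'',q'';0),\qquad(q^+;h_i,h_i;0).
\end{gather*}
\end{itemize}
Let $U$ be live and $v\in\NN^2$. Then $(q^0,v)\in U$ forces $v_i=0$, and $(q^+,v)\in U$ forces $v_i>0$. Hence every machine configuration in $U$ is nonhalting and has a successor in $U$. Searching an enumeration of $U$ at each choice instruction, we compute an infinite run.

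Conversely, given an infinite run, enumerate its configurations. For each test along the run, add $(q^0,v)$ or $(q^+,v)$ according to the outcome. Add also all $(h,v)$ with $v\notin\NN^2$ and all $(h_i,v)$ with $v\notin\NN e_{3-i}$. The resulting set is live.
\end{proof}

For the rest of this section, fix an arbitrary program and $n\geq13$. We associate with them a finite set $S\subseteq\QQ^n$.

Because the slices of a biconvex set are convex, counter values have to be stored in convex position. We lift them to a paraboloid; a similar lifting is used in \cite{M19}. For $v\in\RR^2$, set
\begin{equation}
g(v):=(1,v,\|v\|^2)\in\RR^4,\qquad
\widehat g(v):=\frac{g(v)}{1+\|v\|^2}\in[-1,1]^4.
\end{equation}
For $v,a\in\ZZ^2$, let $\phi_v\colon\RR^4\to\RR$ and $A_a\colon\RR^4\to\RR^4$ be the linear maps determined by
\begin{equation}\label{e:phi}
(\forall w\in\RR^2)\quad\phi_v(g(w))=1-\|w-v\|^2,\qquad A_ag(w)=g(w-a).
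\end{equation}
They have integer coefficients, $\|\phi_v\|\leq2+\|v\|^2$, and $\phi_vA_a=\phi_{v+a}$.

Next, we form a directed graph. Each node $i$ carries a rational polytope $\Sigma_i\subseteq\RR^8$ that contains $0$. Each arc $i\to j$ carries a rational subspace $V_{ij}\subseteq\RR^8$. Write $r=(\xi,\zeta)\in\RR^4\times\RR^4$ and $\II:=[-8,8]^8$. Every state $q$ is a node, with
\begin{equation}
\Sigma_q:=\conv\big(\{0\}\cup\{(\widehat g(w),0)\mid(q,w)\text{ is a seed}\}\big).
\end{equation}
Every rule $\tau=(q;q',q'';a)$ contributes three new nodes $\tau_1,\tau_2,\tau_3$. With $M:=384A_a$, their polytopes are
\begin{equation}
\Sigma_{\tau_1}:=\{\xi+\zeta=0\}\cap\II,\qquad
\Sigma_{\tau_2}:=\{0\},\qquad
\Sigma_{\tau_3}:=\{\xi+(M-\Id)\zeta=0\}\cap\II.
\end{equation}
The rule also contributes five arcs, shown with the equations of their subspaces:
\begin{equation}\label{e:arcs}
q''\xrightarrow{\ \zeta=0\ }\tau_1\xrightarrow{\ \xi=0\ }\tau_2
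\xrightarrow{\ \xi=\zeta\ }\tau_3\xrightarrow{\ \zeta=0\ }q,
\qquad q'\xrightarrow{\ \zeta=0\ }\tau_2.
\end{equation}
Join each pair of distinct nodes not yet joined by an arc, in either direction, with subspace $\{0\}$. Now any two distinct nodes are joined by exactly one arc.

Number the nodes $1,\ldots,N$. Put $Y:=\RR^8\times\RR^2$, with elements $y=(r,\pi)$, and $Z:=\RR^{n-10}$. Define
\begin{equation}
\ell_i(s):=(s,is-i^2)\in\RR^2,\qquad L_i:=\ell_i(\RR),\qquad
b_i:=(i,i^2,i^3,0,\ldots,0)\in Z.
\end{equation}
For $i\neq j$, the lines $L_i$ and $L_j$ meet exactly at $\pi_{ij}:=\ell_i(i+j)=(i+j,ij)$. No third line passes through this point. For an arc $i\to j$, set $c_{ij}:=2b_j-b_i$. Finally, let $S$ be the set of all vertices of the polytopes
\begin{equation}\label{e:S}
\Sigma_i\times\ell_i([-2N,4N])\times\{b_i\}
\qquad\text{and}\qquad
(V_{ij}\cap\II)\times\{\pi_{ij}\}\times\{c_{ij}\},
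\end{equation}
taken over all nodes $i$ and all arcs $i\to j$. To a configuration $(q,v)$ we assign the two rational points
\begin{equation}\label{e:test}
x_s(q,v):=\big((\widehat g(v),0),\,\ell_q(s),\,b_q\big),\qquad s\in\{0,2N\}.
\end{equation}

\begin{lemma}\label{l:read}
Let $(q_0,v_0)$ be a root, and let $B\subseteq X$ be a biconvex set that contains $S$ but not $x_0(q_0,v_0)$. Then the set
\begin{equation}
U(B):=\{(q,v)\mid x_0(q,v)\notin B\ \text{ or }\ x_{2N}(q,v)\notin B\}
\end{equation}
is live.
\end{lemma}

\begin{proof}
Each polytope in \eqref{e:S} has a constant $Z$-component, so it lies in $B$. The set
\begin{equation}
K_i:=\{r\in\RR^8\mid(\forall s\in[0,2N])\ (r,\ell_i(s),b_i)\in B\}
\end{equation}
is convex and contains $\Sigma_i$. Also, $(q,v)\notin U(B)$ if and only if $(\widehat g(v),0)\in K_q$. Thus $U(B)$ contains the root and no seed.

We claim that, for every arc $i\to j$,
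\begin{equation}\label{e:move}
r\in K_i\cap V_{ij}\cap\II\quad\Rightarrow\quad\tfrac12r\in K_j.
\end{equation}
Indeed, $B$ contains $(r,\pi_{ij},b_i)$ and $(r,\pi_{ij},c_{ij})$, hence their midpoint $(r,\pi_{ij},b_j)$. For $s\in[0,2N]$, it also contains $(0,\ell_j(2s-i-j),b_j)$. The midpoint of the last two points is $(\tfrac12r,\ell_j(s),b_j)$, which proves \eqref{e:move}.

Let $\tau=(q;q',q'';a)$ be a rule, and suppose that $(\widehat g(v+a),0)\in K_{q'}\cap K_{q''}$. Put
\begin{equation}
\xi:=\frac{g(v+a)}{3(1+\|v\|^2)},\qquad\text{so that}\qquad M\xi=128\,\widehat g(v).
\end{equation}
Since $1+\|v+a\|^2\leq3(1+\|v\|^2)$, we have $\xi\in[0,\widehat g(v+a)]$. Hence $(\xi,0)\in K_{q'}\cap K_{q''}$. We now follow the arcs \eqref{e:arcs} with the help of \eqref{e:move}.
\begin{itemize}
\item $K_{\tau_1}$ contains $(\xi/2,0)$ and $(-\xi/2,\xi/2)$, hence $(0,\xi/4)$.
\item $K_{\tau_2}$ contains $(0,\xi/8)$, $(\xi/2,0)$ and $0$, hence $(\xi,\xi)/16$.
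\item $K_{\tau_3}$ contains $(\xi,\xi)/32$ and $((M-\Id)\xi,-\xi)/32\in\Sigma_{\tau_3}$, hence $(2\widehat g(v),0)$.
\end{itemize}
All these vectors lie in $\II$. One more application of \eqref{e:move} gives $(\widehat g(v),0)\in K_q$, as required.
\end{proof}

The points produced along a cycle of the graph resemble Tartar's square \cite{T93}: each lies between its predecessor and a prescribed point. The next lemma is a quantitative converse of Lemma~\ref{l:read}.

\begin{lemma}\label{l:write}
Let $(q_0,v_0)$ be a root, and set $x_*:=x_0(q_0,v_0)$. There are rational $\kappa\geq1$ and $d\in Y\smallsetminus\{0\}$ with the following property. A single algorithm turns each enumeration of a live set into a name of a $(\kappa,x_*,d)$-admissible function that vanishes on $S$.
\end{lemma}

\begin{proof}
The constants $C$, and the meaning of ``small'', depend only on $n$, the program and the root.

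\emph{Step 1: functions on the nodes.}
Given an enumeration of a live set $U$, we compute finite sets $U_k\subseteq U$, starting from $U_0:=\{(q_0,v_0)\}$. For each $(q,v)\in U_k$ and each rule $(q;q',q'';a)$, put into $U_{k+1}$ whichever of $(q',v+a)$ and $(q'',v+a)$ is enumerated first. Set
\begin{equation}
F_q(\xi):=\sup\big(\{0\}\cup\{4^{-k}\phi_v(\xi)\mid k\in\NN,\ (q,v)\in U_k\}\big).
\end{equation}
The functionals with index $k$ have norm at most $4^{-k}(2+(\|v_0\|+k)^2)$. So $F_q$ is nonnegative, sublinear, $C$-Lipschitz, and computable from the enumeration. By \eqref{e:phi}, $\phi_v(g(w))\leq0$ for distinct $v,w\in\ZZ^2$. Hence $F_q(\widehat g(w))=0$ for every seed $(q,w)$. Furthermore,
\begin{equation}\label{e:F}
F_{q_0}\geq\phi_{v_0},\qquad F_q(A_a\xi)\leq4\max\{F_{q'}(\xi),F_{q''}(\xi)\}
\end{equation}
for every rule $\tau=(q;q',q'';a)$. For states $q$ and rules $\tau$, define
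\begin{equation}
\begin{aligned}
f_q(\xi,\zeta)&:=F_q(\xi),&
f_{\tau_1}(\xi,\zeta)&:=F_{q''}(\xi+\zeta),\\
f_{\tau_2}(\xi,\zeta)&:=F_{q'}(\xi)+F_{q''}(\zeta),\quad&
f_{\tau_3}(\xi,\zeta)&:=F_q\big(\xi+(M-\Id)\zeta\big).
\end{aligned}
\end{equation}
Each $f_i$ is nonnegative, convex and $C$-Lipschitz, and it vanishes on $\Sigma_i$. For every arc $i\to j$, we have $f_j\leq Cf_i$ on $V_{ij}$. For $\tau_2\to\tau_3$ this follows from \eqref{e:F}; for all other arcs, $f_j=f_i$ on $V_{ij}$. Comparing $r$ with its projection onto $V_{ij}$, we obtain
\begin{equation}\label{e:error}
(\forall r\in\RR^8)\quad f_j(r)\leq C\max\{f_i(r),\dist(r,V_{ij})\}.
\end{equation}

\emph{Step 2: the function $\rho$.}
Any four or fewer of the points $b_i$ are affinely independent. Hence the lines through two different pairs of them are disjoint, or meet only in a common $b_i$. Consequently, the \emph{vertices} $b_i,c_{ij}$ and the \emph{edges} $[b_i,b_j],[b_j,c_{ij}]$ form a simplicial complex in $Z$. We call its vertices and edges \emph{cells}. For $y=(r,\pi)$, set
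\begin{equation}
h_{b_i}(y):=\max\{f_i(r),\dist(\pi,L_i)\},\qquad
h_{c_{ij}}(y):=\max\{\dist(r,V_{ij}),\|\pi-\pi_{ij}\|\}.
\end{equation}
For an edge $\omega$, let $h_\omega$ be the maximum of the functions at its two vertices. All these functions are convex. Define
\begin{equation}
\rho(y,z):=\min\Big\{1,\ \min_{\omega\text{ a cell}}\max\{h_\omega(y),\dist(z,\omega)\}\Big\}.
\end{equation}
Then $\rho$ is $C$-Lipschitz, vanishes on $S$, and is computable from the enumeration.

To verify Definition~\ref{d:adm}(ii), suppose that $\rho(x_l)\leq t$ for $l=1,\ldots,m$. We must show that $\rho\leq Ct$ on $\conv\{x_1,\ldots,x_m\}$. As $\rho\leq1$, we may assume that $t$ is small. Write $x_l=(y_l,z_l)$, and choose cells $\omega_l$ with $h_{\omega_l}(y_l)\leq t$ and $\dist(z_l,\omega_l)\leq t$.

\emph{Step 3: the case $z_1=\cdots=z_m=z$.}
If the $\omega_l$ all coincide, the claim follows from the convexity of $h_{\omega_1}$. Otherwise, two distinct cells lie within $t$ of $z$. Since $t$ is small, they meet in a vertex $o$, and $\|z-o\|\leq Ct$. Again since $t$ is small, every $\omega_l$ contains $o$. Thus $h_o(y_l)\leq t$ for all $l$. By convexity, $h_o\leq t$ on $\conv\{y_1,\ldots,y_m\}$, and the claim follows.

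\emph{Step 4: the case $y_1=\cdots=y_m=y=(r,\pi)$.}
Let $O$ be the set of vertices $o$ with $h_o(y)\leq t$. Each $z_l$ is within $t$ of $\conv O$, and so is each convex combination of the $z_l$. It therefore suffices to cover $\conv O$ by cells $\omega$ with $h_\omega(y)\leq Ct$. This is clear if $O$ is a singleton.

Otherwise, $O$ contains some $c_{ij}$, or two points $b_i\neq b_j$. In either case, $\|\pi-\pi_{ij}\|\leq Ct$ for some arc $i\to j$. The point $\pi_{ij}$ lies on no third line and differs from the other crossing points. As $t$ is small, it follows that $O\subseteq\{b_i,b_j,c_{ij}\}$. If $O$ is $\{b_i,b_j\}$ or $\{b_j,c_{ij}\}$, then $\conv O$ is a suitable edge. In the remaining case, $O$ contains $b_i$ and $c_{ij}$. Then \eqref{e:error} and $\pi_{ij}\in L_j$ give $h_{b_j}(y)\leq Ct$, so the two edges $[b_i,b_j]$ and $[b_j,c_{ij}]$ provide the cover.

\emph{Step 5: the root.}
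Let $d\in Y$ represent the functional $(\xi,\zeta,\pi)\mapsto\phi_{v_0}(\xi)$. Write $x_*=(y_*,z_*)$, so that $z_*=b_{q_0}$. Then
\begin{equation}
h_{z_*}(y)\geq\scal{y}{d}\quad\text{for all $y\in Y$},\qquad
\scal{y_*}{d}=(1+\|v_0\|^2)^{-1}>0.
\end{equation}
The point $\ell_{q_0}(0)$ lies on no line other than $L_{q_0}$. Hence $h_o(y_*)\geq1/C$ for every vertex $o$, and so $\rho\geq1/C$ on $\{y_*\}\times Z$. Now suppose that $\scal{y}{d}\geq\tfrac12\scal{y_*}{d}$. Cells containing $z_*$ then have $h_\omega(y)\geq1/C$, while all other cells have $\dist(z_*,\omega)\geq1/C$. Hence $\rho(y,z_*)\geq1/C$. Altogether, $\rho$ is admissible for a sufficiently large $\kappa$ that does not depend on the enumeration.
\end{proof}

\section{Main Results}\label{s:main}

We first treat an arbitrary program.

\begin{theorem}\label{t:program}
Let $n\geq13$, let $S$ be the set associated with a program, and choose a root that has a live set. Let $\eta\in\left]0,1\right]$ be rational. Then there is a pair $(x_*,x_*')\in\QQ^n\times\QQ^n$ such that
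\begin{equation}\label{e:D}
D:=\gra(P|_S)\cup\{(x_*,x_*')\}
\end{equation}
satisfies the following for all $\alpha\leq1-\eta$ and $\beta\leq1-\eta$.
\begin{enumerate}
\item $U(B_T)$ is live for every $T\in\Ext_{\alpha,\beta}(D)$.
\item $\Ext_{\alpha,\beta}(D)$ is nonempty and Medvedev equivalent to the family of live sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x_*$, $\kappa$ and $d$ from Lemma~\ref{l:write}. Choose an integer $R\geq1$ with $S\cup\{x_*\}\subseteq\BB_R$, and take $\delta$ from Theorem~\ref{t:flex}. Set $x_*':=Px_*+\delta d$.

(i): By Lemma~\ref{l:force}, $B_T$ is biconvex. It contains $S$ and omits $x_*$, so Lemma~\ref{l:read} applies.

(ii): For rational $x$, the inequality $Tx\neq Px$, if true, can be confirmed in finite time from a name of $T$. Hence a name of $T$ yields an enumeration of the live set $U(B_T)$. Conversely, Lemma~\ref{l:write} and Theorem~\ref{t:flex} turn an enumeration of any live set into a name of a member of $\Ext_{1-\eta,1-\eta}(D)\subseteq\Ext_{\alpha,\beta}(D)$.
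\end{proof}

\begin{theorem}[universality]\label{t:main}
Let $n\geq13$. There are a finite set $S\subseteq\QQ^n$ and a coordinate projector $P$ with the following property. For all $\alpha<1$ and $\beta<1$ and every nonempty effectively closed set $\CC\subseteq2^\NN$, there is a rational pair $(x_*,x_*')$ such that, with $D$ as in \eqref{e:D}, the set $\Ext_{\alpha,\beta}(D)$ is nonempty and Medvedev equivalent to $\CC$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:program} to the program of Lemma~\ref{l:program}, with $\eta$ so small that $1-\eta\geq\max\{\alpha,\beta\}$. The set $S$ depends neither on the root nor on $\eta$.
\end{proof}

For monotone nonexpansive mappings, this leads to a complete classification.

\begin{theorem}[degrees of extension problems]\label{t:class}
Let $n\geq13$. The Medvedev degrees of the nonempty sets of monotone nonexpansive extensions of data sets in $\RR^n$ are exactly the degrees of the nonempty effectively closed subsets of $2^\NN$.
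\end{theorem}

\begin{proof}
Theorem~\ref{t:main} realizes all these degrees. For the converse, let $D$ have a monotone nonexpansive extension, and fix $(p,p')\in D$. A \emph{table} assigns to each $(x,k)\in\QQ^n\times\NN$ a vector $m(x,k)\in2^{-k}\ZZ^n$ with $\|m(x,k)-p'\|_\infty\leq\|x-p\|_1+1$. Each entry has finitely many possible values, which can be listed. So tables can be coded computably by the members of an effectively closed subset of $2^\NN$.

Call a table \emph{consistent} if every finite set of its entries is matched, to within the respective errors $2^{-k}$, by a monotone nonexpansive mapping with finite domain whose graph contains $D$. For a given finite set of entries, this is decidable by Tarski's theorem on the real field. Hence the consistent tables form an effectively closed set.

Rounding turns a name of an extension into a consistent table. Conversely, in a consistent table, $m(x,k)$ converges as $k\to\infty$, with error at most $2^{-k}$. The limit is monotone and nonexpansive on $\QQ^n$ and agrees with $D$. Its continuous extension to $X$ has the table as a name.
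\end{proof}

\begin{corollary}[no constructive extension]\label{c:none}
Let $n\geq13$, and let $0<a<b$ be rational. Consider the monotone nonexpansive mappings on $\RR^n$, or any of the three classes of mappings $G$ in Example~\ref{ex:classes}. Then some data set has extensions in that class, and each of them computes a complete consistent extension of Peano arithmetic. In particular, none of them is computable.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:main} and Fact~\ref{f:PA}. For the classes in Example~\ref{ex:classes}, transform the data by $(x,x')\mapsto(x,ax+(b-a)x')$.
\end{proof}

We can now locate Fact~\ref{f:BW} within the scale $\MM(\alpha,\beta)$. Item (iv) below should be compared with the definable Kirszbraun theorem in \cite{AF11}.

\begin{corollary}[dichotomy]\label{c:dich}
Let $n\geq13$, $\alpha\leq1$ and $\beta\leq1$. Then the following are equivalent.
\begin{enumerate}
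\item $\max\{\alpha,\beta\}=1$, i.e., $\MM(\alpha,\beta)$ is the class of firmly nonexpansive mappings.
\item Every nonempty $\Ext_{\alpha,\beta}(D)$ has a member whose graph is a finite union of rational polyhedra.
\item Every nonempty $\Ext_{\alpha,\beta}(D)$ has a computable member.
\item Every nonempty $\Ext_{\alpha,\beta}(D)$ has a member that is definable in some o-minimal expansion of the real field.
\end{enumerate}
\end{corollary}

\begin{proof}
Fact~\ref{f:BW} shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv). Suppose that $\max\{\alpha,\beta\}<1$. Then (iii) fails by Theorem~\ref{t:main} and Fact~\ref{f:PA}.

To refute (iv), consider the program with states $q,q^+,q^-$, seed $(q,e_1)$, root $(q,0)$, and the four rules $(q;q^\pm,q^\pm;\pm e_1)$ and $(q^\pm;q,q;\pm e_1)$. The configurations $(q,2ke_1)$ and $(q^\pm,(2k+1)e_1)$, $k\in\ZZ$, form a live set. Any live set that contains $(q,v)$ also contains $(q,v\pm2e_1)$. Hence every live set contains $(q,ke_1)$ for all even $k$ and for no odd $k$.

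Let $D$ be given by Theorem~\ref{t:program}, and let $T\in\Ext_{\alpha,\beta}(D)$. Formula \eqref{e:test} makes sense for real $v$, and the set
\begin{equation}
\{t\in\RR\mid x_0(q,te_1)\in B_T\ \text{ and }\ x_{2N}(q,te_1)\in B_T\}
\end{equation}
is definable from $T$. It contains all odd integers and no even ones, so it is not a finite union of points and intervals.
\end{proof}

\begin{remark}
For $n\geq13$ and $\alpha,\beta<1$, the results above also rule out an algorithm that tests whether $\Ext_{\alpha,\beta}(D)$ is nonempty. Suppose there were one, and start from the data \eqref{e:D} for a set $\CC$ without computable members. Run through all configurations. For each, add the pairs $(x,Px)$ at its two points \eqref{e:test} whenever the enlarged data remain extendable. The rejected configurations form a decidable set. On any finitely many configurations, this set agrees with $U(B_T)$ for an extension $T$ of the data at a sufficiently late stage. It is therefore live, so $\CC$ has a computable member, which is absurd.
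\end{remark}

\begin{remark}
Our data sets contain pairs of points at which the defining inequalities hold with equality, and Lemma~\ref{l:force} depends on this. We make no claim about extensions that are allowed a larger Lipschitz constant. For $n=1$, monotone nonexpansive mappings are firmly nonexpansive, so Fact~\ref{f:BW} applies. The dimensions $2\leq n\leq12$ are left open; the plane seems to be the most interesting case. So is the corresponding question for the saddle operators of smooth convex-concave functions, to which the construction in Theorem~\ref{t:flex} does not apply.
\end{remark}

\end{document}
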